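# The Sets of Errors That Permit Learning Every Recursive Function

Claude

*Autonomous unpublished manuscript*

## I. Introduction

No machine identifies all the recursive functions in the limit [7]. Case and Smith [2] showed that this remains so when the machine may change its program forever, provided almost all of its programs make at most a fixed number of errors. Harrington (see [2]) showed that one machine does succeed if any finite number of errors is tolerated. Gasarch, Sitaraman, Smith and Velauthapillai [6] introduced a different way to constrain errors: the *exact* set of inputs on which a program is wrong must belong to a prescribed class, such as the regular sets. They imposed this condition on machines that settle on one program. In this paper we impose it on machines of Harrington's kind, and ask which classes of error sets allow one machine to learn everything.

Let $\varphi_0,\varphi_1,\ldots$ be an acceptable programming system. All functions to be learned belong to the set $\mathcal R$ of *total* recursive functions. An inductive inference machine (IIM) is a partial recursive map from finite sequences to programs, and $f[n]$ denotes $(f(0),\ldots,f(n-1))$. The *agreement set* of a partial function $\theta$ with $f$ is $\{x\mid\theta(x)\text{ is defined and equals }f(x)\}$. Its complement is the *error set*.

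Throughout, $\mathcal L$ is a nonempty class of subsets of $\mathbb N$, and $\mathrm{co}\mathcal L$ is the class of their complements. An IIM $M$ *$BC^{\mathcal L}$-identifies* $f$ if, for almost all $n$, $M(f[n])$ is defined and the error set of $\varphi_{M(f[n])}$ belongs to $\mathcal L$. Taking $\mathcal L=\{\emptyset\}$ gives $BC$. If the conjectures must also be eventually constant, we get $EX$. For a criterion $I$, the class $[1,m]I$ consists of those $S\subseteq\mathcal R$ for which there are $m$ IIMs such that each $f\in S$ is $I$-identified by one of them. We write $I$ for $[1,1]I$.

We attach to $\mathcal L$ a *depth* $d(\mathcal L)\in\{1,2,\ldots,\infty\}$, defined by iterating the notion of shattering of Vapnik and Chervonenkis [14]. It is the value of a game that involves no learning. We call $\mathcal L$ *effective* if the two players have computable optimal strategies, in a sense made precise in Section II. Our main result is that, for effective $\mathcal L$,

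$$\mathcal R\in BC^{\mathcal L}\iff d(\mathcal L)=\infty,\qquad\qquad [1,k]EX\subseteq[1,m]BC^{\mathcal L}\iff k\le m\cdot d(\mathcal L).$$

Thus each machine with errors in $\mathcal L$ can replace exactly $d(\mathcal L)$ error-free machines. If it can replace every finite team, it can learn all of $\mathcal R$.

We apply this in three settings.

1. For an r.e. class of finite sets with a decidable extension problem, Harrington's theorem holds exactly when the class is somewhere dense in Cantor space. Otherwise one machine cannot even replace two.
2. With regular error sets, one machine learns $\mathcal R$ by conjectures that are right on at least $x/\lceil\log_2(x+2)\rceil$ of the first $x$ inputs, for every $x$. No team achieves this with finite error sets. If the required fraction is a fixed rational $\varepsilon$, the depth is $\lfloor1/\varepsilon\rfloor$.
3. Every class definable in monadic second-order logic over the tree of words is effective. For such classes the team inclusions above are decidable, and they are unchanged if the error sets must also be regular.

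Effectiveness cannot be dropped: we construct a decidable class of finite sets that has depth 1 and still permits learning $\mathcal R$. Relative to a suitable oracle, however, the main result holds for every countable class.

The closest earlier work known to us is that of Case, Chen and Jain [1], who study whether a machine that learns $\mathcal R$ can keep its finitely many errors away from the inputs just beyond its data. Smith [12] and Daley [4] determined trade-offs between team size and the number of errors. Infinite error sets that are small in density, or that shrink as data arrive, are studied in [5,11,13]. Cipriani, Ritter and San Mauro [3] characterize the equivalence relations up to which all nonempty r.e. sets can be learned, for learners that converge syntactically and need not be computable. Our proofs borrow Harrington's search for the least consistent program, the amalgamation of conjectures familiar from team inference, and diagonalizations that restart when a search fails, as in [2,12].

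## II. The depth of a class of sets

Consider a program, built from the data $f[n]$, that intends to be right exactly on a set $G$. After giving answers on a finite set $D$, it discovers a better guess for $f$. Its answers below $n$ are safe, but any of the others may now be wrong, and none can be withdrawn. It must choose a new $G$ that fits. The depth counts how many guesses it can follow in this way.

**Definition:** Let $D$ be finite. A *pattern on $D$ above $n$* is a set $P$ with $D\cap[0,n)\subseteq P\subseteq D$. A set $G$ *realizes* $(D,P)$ if $G\cap D=P$.

**Definition:** Every finite set is *$0$-fold shattered above $n$*. A *$j$-witness* for $(n,D,P)$ is a set $G\in\mathrm{co}\mathcal L$ that realizes $(D,P)$ and such that $D\cup F$ is $j$-fold shattered above $n$ for every finite $F\subseteq G$. The set $D$ is *$(j+1)$-fold shattered above $n$* if every pattern on $D$ above $n$ has a $j$-witness. The *depth* of $\mathcal L$ is

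$$d(\mathcal L)=\sup\{j\mid\emptyset\text{ is $j$-fold shattered above some }n\}.$$

Since $\mathcal L$ is nonempty, $d(\mathcal L)\ge1$. If $\mathcal L$ has a cofinite member, then its complement, for large $n$, serves as a witness forever, and the depth is infinite. This is the trivial case in which an almost nowhere defined program is acceptable.

LEMMA 1. If $D$ is $j$-fold shattered above $n$, then it is $i$-fold shattered above $n'$ for all $i\le j$ and $n'\ge n$.

Proof: Use induction on $j$. We may assume $i\ge1$. A pattern above $n'$ is a pattern above $n$, so it has a $(j-1)$-witness above $n$. By the induction hypothesis this is an $(i-1)$-witness above $n'$. ☒

The next two definitions describe computable strategies for the program and for its opponent.

**Definition:** A *plan* for $\mathcal L$ consists of a recursive function $\kappa$, a partial recursive function $\pi$, and collections $\mathcal D_{j,n}$ of finite sets, such that:

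(P1) $\emptyset\in\mathcal D_{\kappa(n),n}$ for every $n$.

(P2) If $j\ge1$, $D\in\mathcal D_{j,n}$ and $P$ is a pattern on $D$ above $n$, then $\pi(j,n,D,P)$ is an r.e. index of a set $G\in\mathrm{co}\mathcal L$ that realizes $(D,P)$, and $D\cup F\in\mathcal D_{j-1,n}$ for every finite $F\subseteq G$.

The *length* of the plan is $\liminf_n\kappa(n)$.

**Definition:** A *spoiler of height $r$* for $\mathcal L$ is an r.e. set $Z$ of quadruples $(j,n,D,P)$, with $j\in\mathbb N$ and $P$ a pattern on $D$ above $n$, such that:

(S1) For every $n$ there is a $j\le r$ with $(j,n,\emptyset,\emptyset)\in Z$.

(S2) If $(j,n,D,P)\in Z$ and $G\in\mathrm{co}\mathcal L$ realizes $(D,P)$, then $(j',n,D\cup F,P')\in Z$ for some $j'<j$, some finite $F\subseteq G$ and some $P'$.

**Definition:** $\mathcal L$ is *effective* if it has a plan of length $d(\mathcal L)$ and, when $d(\mathcal L)$ is finite, a spoiler of height $d(\mathcal L)$.

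LEMMA 2.

(a) The length of any plan is at most $d(\mathcal L)$, and the height of any spoiler is at least $d(\mathcal L)$. Neither bound uses the computability of the plan or spoiler.

(b) Suppose it is decidable whether $(n,D,P)$ has a $j$-witness, and an r.e. index of one can be computed when it does. Then $\mathcal L$ is effective.

Proof: (a) By induction on $j$, the members of $\mathcal D_{j,n}$ are $j$-fold shattered above $n$. This gives the first bound.

For the second, we show by induction on $j$ that $(j,n,D,P)\in Z$ implies that $(n,D,P)$ has no $j$-witness. Given such a witness $G$, (S2) and the induction hypothesis yield a finite $F\subseteq G$ and a $j'<j$ for which $D\cup F$ is not $(j'+1)$-fold shattered above $n$. By Lemma 1 it is not $j$-fold shattered, a contradiction. Now apply (S1) and Lemma 1.

(b) Let $\mathcal D_{j,n}$ consist of the sets that are $j$-fold shattered above $n$, and let $\pi(j,n,D,P)$ find a $(j-1)$-witness. Let $\kappa(n)$ be the largest $j\le n$ with $\emptyset\in\mathcal D_{j,n}$. This is a plan, and $\kappa(n)$ tends to $d(\mathcal L)$ by Lemma 1.

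If $d=d(\mathcal L)$ is finite, let $Z$ consist of the $(j,n,D,P)$ that have no $j$-witness. Then $(d,n,\emptyset,\emptyset)\in Z$ for all $n$. Suppose $(j,n,D,P)\in Z$ and $G\in\mathrm{co}\mathcal L$ realizes $(D,P)$. Then $D\cup F$ is not $j$-fold shattered for some finite $F\subseteq G$. Hence $j\ge1$, and some pattern on $D\cup F$ has no $(j-1)$-witness. This is (S2). ☒

In particular, a class with a plan of length $r$ and a spoiler of height $r$ is effective and has depth $r$.

## III. Inference of all the recursive functions

A plan converts a short list of guesses, of which only the last need be right, into one acceptable program.

LEMMA 3. Fix a plan for $\mathcal L$. Suppose we are given a sequence $\tau$ of length $n$ and a procedure that, over time, lists at most $\kappa(n)$ programs. We can compute a program for a partial function $\theta$ with the following property. If the last program listed computes a total function $f$ extending $\tau$, then the error set of $\theta$ with respect to $f$ is in $\mathcal L$.

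Proof: We enumerate the graph of $\theta$, keeping a counter $j$ that starts at $\kappa(n)$. Whenever a program $q$ is listed, the current phase is abandoned and the following phase begins.

*Begin Phase $q$.* Let $D$ be the finite set on which $\theta$ has been defined so far.

1. Wait for $\varphi_q$ to converge on $D-[0,n)$. Let
$$P=(D\cap[0,n))\cup\{x\in D\mid x\ge n\text{ and }\theta(x)=\varphi_q(x)\}.$$
2. Compute $\pi(j,n,D,P)$, let $G$ be the set it enumerates, and decrease $j$ by one.
3. By dovetailing, treat each $x\in G-D$. If $x<n$, set $\theta(x)=\tau(x)$. Otherwise set $\theta(x)=\varphi_q(x)$ if and when this converges.

*End Phase $q$.*

Each phase decreases $j$ at most once, so $j\ge1$ whenever a phase begins. Moreover $D\in\mathcal D_{j,n}$ whenever a phase begins. This holds initially by (P1). A phase abandoned before completing step 2 changes nothing. Any other abandoned phase adds a finite subset of $G$ to the domain, and (P2) applies.

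The last phase is never abandoned, and in it $\varphi_q=f$. On $D$, the function $\theta$ agrees with $f$ exactly on $P=G\cap D$. Outside $D$, it equals $f$ on $G$ and is undefined elsewhere. So its agreement set is $G\in\mathrm{co}\mathcal L$. ☒

THEOREM 4. If $\mathcal L$ has a plan of infinite length, then $\mathcal R\in BC^{\mathcal L}$.

Proof: On input $\tau=f[n]$, apply Lemma 3 to the following procedure. Run the programs $i<\kappa(n)$ in parallel on $[0,n)$. List $i$ if it is found to reproduce $\tau$ and is smaller than every program already listed.

Let $i^*$ be the least program for $f$. For large $n$ we have $\kappa(n)>i^*$, and each $i<i^*$ diverges or differs from $f$ somewhere below $n$. Then $i^*$ is the last program listed. ☒

Call $\mathcal L$ *somewhere dense* if there are $a$ and $Q\subseteq[0,a)$ such that, for all $b\ge a$ and $Y\subseteq[a,b)$, some $G\in\mathrm{co}\mathcal L$ has $G\cap[0,b)=Q\cup Y$. Since complementation is a homeomorphism of Cantor space, this is the usual topological notion.

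COROLLARY 5. A somewhere dense class $\mathcal L$ has infinite depth. If it is also uniformly recursive, then it has a plan of infinite length, and $\mathcal R\in BC^{\mathcal L}$.

Proof: For $n<a$ put $\kappa(n)=0$ and $\mathcal D_{0,n}=\{\emptyset\}$. For $n\ge a$ put $\kappa(n)=n$, and let $\mathcal D_{j,n}$ consist of the finite $D$ with $D\cap[0,a)\subseteq Q$. Given such a $D$ and a pattern $P$ on it above $n$, choose $G\in\mathrm{co}\mathcal L$ with $G\cap[0,a)=Q$ and $G\cap D=P$. The two demands are compatible because $P\cap[0,a)=D\cap[0,a)\subseteq Q$, so $G$ exists by density. If $\mathcal L$ is uniformly recursive, $G$ can be found by search. Apply Lemma 2(a) and Theorem 4. ☒

For example, one machine learns $\mathcal R$ with error sets that are always finite of prime size. Another does so with error sets that are always periodic and different from $\emptyset$ and $\mathbb N$.

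## IV. Team inference

We now show what a finite depth is worth. In this section, if $M(\tau)$ is undefined, then $\varphi_{M(\tau)}$ denotes the empty function. With this convention $\varphi_{M(\tau)}$ is partial recursive uniformly in $M$ and $\tau$.

THEOREM 6. If $\mathcal L$ has a plan of length at least $r\ge1$, then $[1,mr]BC\subseteq[1,m]BC^{\mathcal L}$ for all $m\ge1$.

Proof: Suppose one of $M_1,\ldots,M_{mr}$ $BC$-identifies $f$. Call a conjecture *refutable* if it converges to a wrong value somewhere. Call $M_i$ *sound* if only finitely many of its conjectures on $f$ are refutable. Let $s\ge1$ be the number of sound machines.

Given $f[n]$, let $c_i(n)$ be the number of $t\le n$ for which $n$ steps of computation reveal a wrong value of $\varphi_{M_i(f[t])}$ below $n$. Sort the machines by increasing $c_i(n)$, breaking ties by index. Let $U_j$ be the union of the graphs of $\varphi_{M_i(f[n])}$ over the first $j$ machines. Let $u_j$ be a program that, on input $x$, enumerates $U_j$ and outputs the first value found for $x$.

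For a sound machine $c_i(n)$ is bounded, and for any other it tends to infinity. So for large $n$ the sound machines come first, none of their current conjectures is refutable, and one of these conjectures computes $f$. Then $U_s$ is the graph of $f$. Consequently $u_j$ computes $f$ whenever $j\ge s$ and $U_j$ is single-valued.

For $1\le b\le m$, the $b$th new machine applies Lemma 3 to the following procedure. List $u_{br}$. Whenever the latest entry is $u_j$, with $j>(b-1)r+1$, and $U_j$ is found not to be single-valued, list $u_{j-1}$. At most $r$ programs are listed, and $r\le\kappa(n)$ for almost all $n$. For the remaining $n$ the output is arbitrary.

Take the $b$ with $(b-1)r<s\le br$. For large $n$ its procedure never passes $u_s$. It therefore ends at some $u_j$ with $j\ge s$ and $U_j$ single-valued, which is a program for $f$. ☒

The converse must cope with the fact that an error by divergence cannot be observed. A spoiler avoids the difficulty by assigning each conjecture a level that can be approximated from above. We then attack conjectures whose level cannot fall any further.

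THEOREM 7. If $\mathcal L$ has a spoiler of height $r$, then $[1,mr+1]EX-[1,m]BC^{\mathcal L}\ne\emptyset$ for all $m\ge1$.

Proof: Let $Z$ be the spoiler, and let $e$ code a team $M_1,\ldots,M_m$. We construct $f_e\in\mathcal R$, with $f_e(0)=e$, that no member of this team $BC^{\mathcal L}$-identifies. Write $\theta_{i,\tau}=\varphi_{M_i(\tau)}$, and put

$$V_i(\tau)=\{x<|\tau|\mid\theta_{i,\tau}(x)=\tau(x)\}\ \cup\ \{x\ge|\tau|\mid\theta_{i,\tau}(x)\text{ is defined}\}.$$

This set is uniformly r.e. It contains the agreement set of $\theta_{i,\tau}$ with any total extension of $\tau$. Let the *level* $\ell_i(\tau)$ be the least $j$ for which some $(j,|\tau|,D,P)\in Z$ has $D\subseteq V_i(\tau)$. By (S1), $\ell_i(\tau)\le r$.

A *run* has parameters $(\sigma;j_1,\ldots,j_m)$, where $\sigma$ is a finite sequence. It sets $\sigma_0=\sigma$ and executes the stages $t=0,1,\ldots$ below.

*Begin Stage $t$.* Let $i=(t\bmod m)+1$. Search for a proper extension $\tau$ of $\sigma_t$ and a quadruple $(j,|\tau|,D,P)\in Z$ with $j\le j_i$ and $D\subseteq V_i(\tau)$. If they are found, let $\sigma_{t+1}$ be the shortest extension of $\tau$ whose domain contains $D$, with the new values

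$$\sigma_{t+1}(x)=\begin{cases}\theta_{i,\tau}(x)&\text{if }x\in P,\\ \theta_{i,\tau}(x)+1&\text{if }x\in D-P,\\ 0&\text{otherwise.}\end{cases}$$

*End Stage $t$.*

Run $0$ has parameters $((e);0,\ldots,0)$. If run $c$ searches forever at a stage $t$ devoted to $M_i$, then run $c+1$ is obtained by replacing $\sigma$ with $\sigma_t$ and increasing $j_i$ by one. Every run satisfies

$$\ell_i(\tau)\ge j_i\quad\text{for all $i$ and all proper extensions $\tau$ of }\sigma.\tag{$*$}$$

This is trivial for run $0$. It passes to the next run because an endless search means that $\ell_i(\tau)>j_i$ for all proper extensions $\tau$ of $\sigma_t$.

By $(*)$, each $j_i$ is at most $r$. In run $c$ the $j_i$ sum to $c$. Hence some run $c\le mr$ completes all of its stages. Let $f_e=\bigcup_t\sigma_t$ be the total recursive function that this run builds.

Consider any stage of that run, and the $i,\tau,j,D,P$ used in it. Let $G$ be the agreement set of $\theta_{i,\tau}$ with $f_e$. The points of $D$ below $|\tau|$ lie in $P$, and they lie in $G$ because $D\subseteq V_i(\tau)$. The remaining points of $D$ lie in $G$ exactly when they lie in $P$, by the choice of $\sigma_{t+1}$. So $G$ realizes $(D,P)$.

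If $G$ were in $\mathrm{co}\mathcal L$, then (S2) would give $(j',|\tau|,D\cup F,P')\in Z$ with $j'<j$ and $D\cup F\subseteq D\cup G\subseteq V_i(\tau)$. This would give $\ell_i(\tau)<j_i$, contrary to $(*)$. Thus every $M_i$ fails on infinitely many initial segments of $f_e$. It follows that $S=\{f_e\mid e\in\mathbb N\}$ is not in $[1,m]BC^{\mathcal L}$.

It remains to give a team $N_0,\ldots,N_{mr}$ that $EX$-identifies $S$. On input $f[s]$ with $s\ge1$, machine $N_c$ reads $e=f(0)$. It simulates run $0$ for $s$ steps, assumes that the stage then in progress never ends, and derives parameters for run $1$. It continues in this way until it has parameters for run $c$. It then outputs a program, depending only on $e$ and these parameters, for the function that the run builds. If runs $0,\ldots,c-1$ really do get stuck, the parameters are correct for all large $s$. So if run $c$ builds $f_e$, then $N_c$ converges on $f_e$ to a program for $f_e$. ☒

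Together these give the main result.

THEOREM 8. Let $\mathcal L$ be effective.

(a) For all $k,m\ge1$,
$$[1,k]EX\subseteq[1,m]BC^{\mathcal L}\iff[1,k]BC\subseteq[1,m]BC^{\mathcal L}\iff k\le m\cdot d(\mathcal L).$$

(b) $\mathcal R\in BC^{\mathcal L}$ if and only if $d(\mathcal L)=\infty$. If $d(\mathcal L)$ is finite, then $\mathcal R\notin[1,m]BC^{\mathcal L}$ for every $m$.

Proof: If the depth is infinite, use Theorem 4. If it is finite, use Theorems 6 and 7 and the inclusion $[1,k]EX\subseteq[1,k]BC$. ☒

Let $EX\langle p\rangle$ denote $EX$-identification by a probabilistic machine that succeeds with probability at least $p$.

COROLLARY 9. If $\mathcal L$ is effective and $0<p\le1$, then $EX\langle p\rangle\subseteq BC^{\mathcal L}$ if and only if $1/p<d(\mathcal L)+1$.

Proof: Pitt [8] proved that $EX\langle p\rangle=[1,\lfloor1/p\rfloor]EX$. ☒

COROLLARY 10. For every countable $\mathcal L$ there is an oracle $X$ such that (a) and (b) of Theorem 8 hold relative to every $Y\ge_T X$. Here machines, programs and target functions are all relativized to $Y$.

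Proof: Write $\mathrm{co}\mathcal L=\{G_0,G_1,\ldots\}$. Let $X$ encode this list, the set of $(j,n,D,P)$ that have a $j$-witness, and the index of a witness for each. Then Lemma 2(b) applies relative to $Y$, and the proofs above relativize. ☒

Theorem 7 is also useful when no optimal spoiler is at hand. Recall that $\mathcal L$ has *finite VC dimension* if, for some $v\ge1$, every set $D$ of size $v$ has a subset $P$ such that no member of $\mathrm{co}\mathcal L$ realizes $(D,P)$.

COROLLARY 11. If $\mathcal L$ is uniformly recursive, has finite VC dimension and has no cofinite member, then $\mathcal R\notin[1,m]BC^{\mathcal L}$ for every $m$.

Proof: Let $G_0,G_1,\ldots$ be a uniformly recursive listing of $\mathrm{co}\mathcal L$. Put every $(2^v,n,\emptyset,\emptyset)$ into $Z$. For $D\subseteq[n,\infty)$ of size $v$ and $P\subseteq D$, put $(2^v-1-c,n,D,P)$ into $Z$ if, for some $s\ge0$, the sets $G_t\cap D$ with $t<s$ take exactly $c$ values, none of which is $P$.

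Every $G_t$ is infinite, so it contains such a $D$. This gives (S2) for quadruples of the first kind. If some $G_t$ realizes the pattern in a quadruple of the second kind, then a larger $s$ gives a larger $c$, and some subset of $D$ is still missing. This gives (S2) with $F=\emptyset$. So $Z$ is a spoiler, and Theorem 7 applies. ☒

In particular, for each fixed $n$, no team learns $\mathcal R$ with error sets that are co-infinite members of the class $REG_n$ of [6], the languages accepted by deterministic automata with $n$ states.

## V. Inference with a finite set of errors

For classes of finite sets only the two extreme depths occur. The *extension problem* for $\mathcal L$ asks, given finite sets $P\subseteq D$, whether some member of $\mathrm{co}\mathcal L$ realizes $(D,P)$. Finite sets are always given by canonical indices.

THEOREM 12. Let $\mathcal L$ be a class of finite sets. Then $d(\mathcal L)=\infty$ if $\mathcal L$ is somewhere dense, and $d(\mathcal L)=1$ otherwise. If $\mathcal L$ is r.e. and has a decidable extension problem, then it is effective. In that case $\mathcal R\in BC^{\mathcal L}$ if $\mathcal L$ is somewhere dense, and otherwise $[1,m+1]EX\not\subseteq[1,m]BC^{\mathcal L}$ for every $m$.

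Proof: There are two cases.

*Case 1.* $\mathcal L$ is somewhere dense. An r.e. class of finite sets is uniformly recursive, so Corollary 5 gives everything claimed.

*Case 2.* $\mathcal L$ is nowhere dense. Any fixed member of $\mathrm{co}\mathcal L$ provides a plan of length 1. Let $Z$ contain every $(1,n,\emptyset,\emptyset)$, and every $(0,n,D,P)$ such that $P$ is a pattern on $D$ above $n$ that no member of $\mathrm{co}\mathcal L$ realizes. Condition (S2) is vacuous for the latter quadruples.

To check it for the former, let $G\in\mathrm{co}\mathcal L$ and choose $a\ge n$ with $[a,\infty)\subseteq G$. Start with $b=a$ and $Y=\emptyset$. For each $Q\subseteq[0,a)$ in turn, use nowhere density to increase $b$ and extend $Y$ on the new points, so that no member of $\mathrm{co}\mathcal L$ meets $[0,b)$ in $Q\cup Y$. At the end, no member realizes $([a,b),Y)$. Thus $(0,n,[a,b),Y)\in Z$, and $[a,b)\subseteq G$ as required.

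By Lemma 2(a), $d(\mathcal L)=1$. If the extension problem is decidable, then $Z$ is a spoiler of height 1 and Theorem 8 applies. ☒

Harrington's theorem and the impossibility result of Case and Smith are the instances given by all finite sets and by the sets of size at most $a$.

The next theorem shows that deciding membership in $\mathcal L$ cannot replace deciding the extension problem. In particular, Theorem 8 is false without its hypothesis. The reason is that the game allows the opponent every pattern, whereas short programs produce only a few.

THEOREM 13. There is a decidable class $\mathcal L$ of nonempty finite sets, at most $n$ of which have least element $n$ for each $n$, such that $d(\mathcal L)=1$ and $\mathcal R\in BC^{\mathcal L}$.

Proof: For each $n$, one process $B_n$ builds functions $\theta_\tau$ for all $\tau$ of length $n$. It runs the programs $i<n$ in parallel on $[0,n)$. If program $i$ converges there with values $\tau$, and $i$ is smaller than all programs so far listed for $\tau$, then $i$ is listed for $\tau$. A new phase in the construction of $\theta_\tau$ then begins, as in Lemma 3, with step 2 replaced by the following.

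> Choose $y$ larger than $n$, than all members of $D$, and than the current time of $B_n$. Put $E=\{n,y\}\cup(D-P)$ into $\mathcal L$, and let $G=\mathbb N-E$.

No $G$ used by $B_n$ contains $n$, so $n\notin D$. Hence $G\cap D=P$, the least element of $E$ is $n$, and the greatest is $y$. Let $M(\tau)$ be a program for $\theta_\tau$. The proofs of Lemma 3 and Theorem 4 show that $M$ $BC^{\mathcal L}$-identifies every $f\in\mathcal R$.

The process $B_n$ lists each $i<n$ at most once, so it contributes at most $n$ sets. To decide whether a nonempty finite set $E$ is in $\mathcal L$, run $B_{\min E}$ up to time $\max E$.

Finally, only finitely many members of $\mathcal L$ contain any given number. Any specification of an error set on $[0,a)$ can therefore be extended so as to exclude all of $\mathcal L$: declare $a$ to be an error, and then differ from each of the finitely many members that contain $a$. So $\mathcal L$ is nowhere dense, and it has depth 1 by Theorem 12. ☒

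## VI. Inference with a regular set of errors

Identify the words over a fixed finite alphabet with $\mathbb N$ in length-lexicographic order. Residue classes and their finite variants are then regular.

Infinite error sets allow every finite depth. They also allow guarantees on initial segments that finite error sets do not. Let $\varepsilon$ be a nonincreasing recursive function with rational values in $(0,1]$. Let $\mathcal L_\varepsilon$ be the class of regular sets $E$ such that

$$|[0,x)-E|\ge\varepsilon(x)\,x\quad\text{for every }x,$$

and let $\mathcal F_\varepsilon$ be the class of finite members of $\mathcal L_\varepsilon$.

THEOREM 14.

(a) If $\varepsilon$ is constant, then $\mathcal L_\varepsilon$ is effective and has depth $\lfloor1/\varepsilon\rfloor$.

(b) $\mathcal R\in BC^{\mathcal L_\varepsilon}$ if and only if $\varepsilon(x)\to0$.

(c) If $\varepsilon(x)x$ is unbounded, then $[1,m+1]EX\not\subseteq[1,m]BC^{\mathcal F_\varepsilon}$ for every $m$.

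Proof: We first give a plan. Put $\kappa(0)=0$ and $\mathcal D_{0,0}=\{\emptyset\}$. For $n\ge1$ let $k=\kappa(n)=\lfloor1/\varepsilon(n)\rfloor$, and let $C_j=\{x\ge n\mid x\equiv j\bmod k\}$ for $1\le j\le k$. For $j\le k$, let $\mathcal D_{j,n}$ consist of the finite subsets of $[0,n)\cup C_{j+1}\cup\cdots\cup C_k$. Answer $(j,n,D,P)$ with

$$G=[0,n)\cup P\cup C_j.$$

This set is regular and realizes $(D,P)$, and $D\cup F\in\mathcal D_{j-1,n}$ for every finite $F\subseteq G$. The required bound is clear for $x\le n$. For $x>n$,

$$|G\cap[0,x)|\ \ge\ n+\Big\lfloor\frac{x-n}{k}\Big\rfloor\ \ge\ \frac xk+\frac{(n-1)(k-1)}{k}\ \ge\ \varepsilon(x)\,x.$$

The plan has length $\lfloor1/\varepsilon\rfloor$ if $\varepsilon$ is constant, and infinite length if $\varepsilon(x)\to0$.

(a) Let $r=\lfloor1/\varepsilon\rfloor$, so that $\varepsilon>1/(r+1)$. For each $n$ compute $x_n>n$ with $\varepsilon x_n-n>x_n/(r+1)$. For $0\le j\le r$, put $(j,n,D,D\cap[0,n))$ into $Z$ whenever

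$$|D\cap[n,x_n)|\ge\frac{r-j}{r+1}\,x_n.$$

Condition (S1) holds with $j=r$. Suppose $G\in\mathrm{co}\mathcal L_\varepsilon$ realizes the pattern of such a quadruple. Then $F=G\cap[n,x_n)$ is disjoint from $D$ and has more than $x_n/(r+1)$ elements. For $j=0$ this is impossible. For $j\ge1$ it puts $D\cup F$ into a quadruple with first entry $j-1$. So $Z$ is a spoiler of height $r$.

(b) If $\varepsilon(x)\to0$, apply Theorem 4. Otherwise $\mathcal L_\varepsilon\subseteq\mathcal L_\delta$ for some positive rational constant $\delta$, and (a) and Theorem 8 apply.

(c) If $\varepsilon(b)b>a$, then no member of $\mathcal F_\varepsilon$ contains $[a,b)$. So $\mathcal F_\varepsilon$ is nowhere dense. Since $\varepsilon(x+1)(x+1)\le\varepsilon(x)x+1$, a finite set $E$ satisfies the defining bound everywhere once it does so for $x\le1+\max E$. Thus $\mathcal F_\varepsilon$ is decidable. It contains $\emptyset$ and is closed under subsets, so $(D,P)$ is realized exactly when $D-P\in\mathcal F_\varepsilon$. Theorem 12 applies. ☒

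Part (c) is akin to the negative results on near future errors in [1]. When $\varepsilon(x)=1/\lceil\log_2(x+2)\rceil$, parts (b) and (c) both apply. One machine then meets the bound on all of $\mathcal R$ with regular error sets, and no team meets it with finite ones.

Our last result supplies a large family of effective classes. Call $\mathcal L$ *MSO-definable* if $\mathcal L=\{E\mid\Phi(E)\}$ for a formula $\Phi$ of the monadic second-order language of the tree of words, which has one successor function for each letter. We use two theorems of Rabin. The theory of this tree is decidable [9]. Every satisfiable formula with one free set variable is satisfied by a regular set [10]. Each regular set is definable in this language, and so is the property of being finite. Let $REG$ denote the class of regular sets.

THEOREM 15. If $\mathcal L$ is nonempty and MSO-definable, then $\mathcal L$ and $\mathcal L\cap REG$ are effective and have the same depth. Given a defining formula and $k,m\ge1$, it is decidable whether $[1,k]EX\subseteq[1,m]BC^{\mathcal L}$.

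Proof: In the definition of shattering, replace $[0,n)$ by a variable $N$ ranging over finite sets. By recursion on $j$ we can write down formulas expressing "$D$ is $j$-fold shattered above $N$" and "$G$ is a $j$-witness for $(N,D,P)$". Particular finite sets can be substituted for $N$, $D$ and $P$. It is therefore decidable whether $(n,D,P)$ has a $j$-witness. If it has one, then it has a regular one, which can be found by testing automata in turn.

By induction on $j$, it follows that $\mathcal L$ and $\mathcal L\cap REG$ have the same $j$-fold shattered sets above each $n$. Lemma 2(b) applies to both classes.

The proof of Lemma 1 shows that shattering is preserved when $N$ is enlarged, and every finite $N$ lies in some $[0,n)$. Hence $d(\mathcal L)\ge j$ is equivalent to the sentence "$\emptyset$ is $j$-fold shattered above some finite $N$". Decide this sentence for $j=\lceil k/m\rceil$ and apply Theorem 8. ☒

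COROLLARY 16. If $\mathcal L$ is MSO-definable and $\mathcal R\in BC^{\mathcal L}$, then $\mathcal R\in BC^{\mathcal L\cap REG}$.

Proof: By Theorems 8 and 15, both classes are effective and have infinite depth. ☒

## VII. Conclusions

For an effective class of error sets, one number determines both whether all the recursive functions can be learned and how many error-free machines a single machine can replace. That number measures how often a program can recover from having its earlier answers overturned. It is largely unrelated to the size of the error sets: a class of finite sets may permit learning everything, while a class containing sets of positive density may be worth only two machines.

Two questions remain. Theorem 15 decides whether an MSO-definable class has depth at least $j$, but we do not know whether infinite depth is decidable. We have also treated only total functions. For the partial functions of [6], a program cannot wait for a new guess to converge on its earlier answers, and a different game seems to be needed.
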